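\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\pr}[1]{\mathbb{P}\!\left( #1 \right)}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\FFFO}{\mathsf{FFFO}}

\newtheorem{Theorem}{Theorem}

\begin{document}

\title{One Recurrence Suffices to Capture $\PP$ with \\
First-Order Bayesian Network Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

This note gives a short, self-contained proof of Cozman's theorem \cite{Cozman2016}
that first-order Bayesian network specifications capture the complexity class $\PP$.
Once its coin tosses are fixed, the run of a probabilistic Turing machine is the only
solution of a first-order recurrence. A network can therefore draw a table at random
and condition on the recurrence, and this does not bias the coins. A union bound then
deals with the groundings that the evidence leaves unassigned.
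Section \ref{section:Background} fixes notation and compares this argument with
earlier work, Section \ref{section:Objects} recalls the two objects related by the
theorem, and Section \ref{section:Capture} contains the proof.

\section{Background}\label{section:Background}

Our terminology follows \cite{Cozman2016,Gradel2007}. All formulas belong to
function-free first-order logic with equality, written $\FFFO$. A {\em vocabulary} is
a finite set of predicates, and a {\em domain} is a finite non-empty set. A
{\em grounding} $r(\hat{a})$ is a predicate applied to a tuple of domain elements.
An {\em interpretation} gives each grounding a truth value, and a domain together
with an interpretation is a {\em structure}. A fixed formula can be evaluated on a
structure in polynomial time, by trying all values of its variables.

The theorem below is Theorem 2 of \cite{Cozman2016}. Cozman and Mau\'a later published
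it with extensions to second-order specifications \cite{CM2018,CM2019}. The argument
in \cite{Cozman2016} rests on Fagin's characterization of $\mathsf{NP}$ by existential
second-order logic. The statement of Fagin's theorem is not enough for this purpose,
because it does not control the number of witnesses. The argument therefore imports
the proof of that theorem \cite{Gradel2007}, in the counting form of Saluja et al.\
\cite{Saluja95}. To write it out, one must axiomatize the computations of a
nondeterministic machine and check that, for each linear order, models correspond one
to one to computation paths. One must then turn counts of models into probabilities.

Our proof needs none of these results. The coins are kept in a predicate of their own
and the tape is stored in binary, so a single recurrence replaces the axioms for the
initial configuration, the transitions, the unchanged cells and the consistency of
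the encoding. The correspondence between models and paths is replaced by the remark
that a recurrence has one solution. We also treat unassigned groundings, which the
theorem allows but the argument in \cite{Cozman2016} does not discuss.

Several ingredients are borrowed. Computation tables go back at least to Cook
\cite{Cook71}, and their definition by first-order induction to Immerman
\cite{Immerman86} and Vardi \cite{Vardi82}. Kolaitis \cite{Kolaitis90} expressed such
inductions through sentences with unique solutions. Conditioning a random predicate on
being a linear order is Cozman's idea \cite{Cozman2016}, and the use of uniformly
random predicates to describe a computation, whose correctness is then imposed, comes
from the work of Cozman and Mau\'a (see for instance \cite{CM2017}). Our contribution
is the direct probabilistic argument assembled from these ideas, including the
treatment of partial evidence.

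\section{Specifications and the complexity class $\PP$}\label{section:Objects}

We regard each grounding as a random variable, with value $1$ for true and $0$ for
false.

\subsection{First-order Bayesian network specifications}

A {\em first-order Bayesian network specification} arranges the predicates of a
vocabulary in a directed acyclic graph. A root $r$ carries an assessment
$\pr{r(\hat{x})=1}=\alpha$, where $\alpha\in[0,1]$ is rational (this convention is
made explicit in \cite{CM2016}). Every other predicate $s$ carries a definition
$s(\hat{x})\Leftrightarrow\phi(\hat{x})$, where $\phi$ is a formula over the parents
of $s$. On a given domain, the groundings of the roots are drawn independently with
the assessed probabilities, and the definitions determine all other groundings. We
write $\mathcal{B}(\FFFO)$ for the set of these specifications.

\subsection{Probabilistic Turing machines and $\PP$}

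As in \cite{Cozman2016}, we use the two standard equivalent definitions of $\PP$, a
class due to Gill \cite{Gill77}. In the first, a polynomial-time probabilistic Turing
machine decides the language, and on every input it errs with probability strictly
below $1/2$. In the second, the language consists of the strings on which more than
half of the computation paths of a polynomial-time nondeterministic machine accept.

Probabilistic machines are taken in the usual normal form. There is one tape, infinite
to the right, and the head starts on its first cell and never falls off. The machine
tosses one fair coin per step, possibly ignoring the result. After it halts, its
configuration no longer changes.

\section{A direct proof that $\mathcal{B}(\FFFO)$ captures $\PP$}
\label{section:Capture}

Fix a vocabulary $\sigma$. A {\em domain/evidence pair} $(\mathcal{D},\mathbf{E})$
consists of a domain and an assignment of truth values to some of the groundings of
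$\sigma$. To encode it, order $\mathcal{D}$, write $0^{|\mathcal{D}|}1$, and go through
the groundings of each predicate lexicographically, writing $11$ for true, $00$ for
false and $01$ for unassigned. We identify a structure with the pair that assigns all
of its truth values.

Following \cite{Cozman2016}, two pairs are {\em isomorphic} if some bijection between
their domains carries the groundings assigned true in the first pair exactly onto
those assigned true in the second. A set of pairs is {\em isomorphism-closed} if it is
a union of isomorphism classes. Let $\mathbf{E}^+$ be the structure on $\mathcal{D}$
obtained from $\mathbf{E}$ by making every unassigned grounding false. The identity
map is then an isomorphism between $(\mathcal{D},\mathbf{E})$ and $\mathbf{E}^+$.

Consider a specification whose vocabulary extends $\sigma$, with some of the
additional predicates designated as {\em conditioned} and some as
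{\em conditioning}. Let $\mathbf{A}$ be the event that all groundings of the
conditioned predicates are true, and let $\mathbf{B}$ be the corresponding event for
the conditioning predicates. The pair $(\mathcal{D},\mathbf{E})$ is {\em accepted} if,
on the domain $\mathcal{D}$, the probability $\pr{\mathbf{A}\mid\mathbf{B},\mathbf{E}}$
is defined and exceeds $1/2$. Equivalently,
\begin{equation}\label{equation:Accept}
\pr{\mathbf{A},\mathbf{B},\mathbf{E}} > \tfrac12\,\pr{\mathbf{B},\mathbf{E}}.
\end{equation}

\begin{Theorem}[Cozman]\label{theorem:Capture}
Let $\mathcal{S}$ be an isomorphism-closed set of domain/evidence pairs over a
non-empty finite vocabulary $\sigma$. Then $\mathcal{S}$ belongs to $\PP$ if and only
if some first-order Bayesian network specification, with fixed conditioned and
conditioning predicates, accepts exactly the pairs in $\mathcal{S}$.
\end{Theorem}

\begin{proof}
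Suppose first that a specification accepts exactly $\mathcal{S}$, and let $q$ be a
common denominator of its assessments. Given a pair, a nondeterministic machine
guesses a number in $\{1,\dots,q\}$ for each root grounding, and one extra bit. It
makes a grounding with assessment $\alpha$ true when its number is at most $\alpha q$,
and evaluates the definitions in polynomial time. If $\mathbf{B}$ and $\mathbf{E}$
both hold, it accepts when $\mathbf{A}$ holds. Otherwise it accepts when the extra bit
is $1$. The fraction of accepting paths is
\[
\pr{\mathbf{A},\mathbf{B},\mathbf{E}}+\tfrac12\bigl(1-\pr{\mathbf{B},\mathbf{E}}\bigr),
\]
which exceeds $1/2$ exactly when (\ref{equation:Accept}) holds. Thus
$\mathcal{S}\in\PP$.

Conversely, let $\mathcal{S}\in\PP$. Write $\sigma=\{r_1,\dots,r_m\}$, and let
$\ell\geq1$ bound the arities. For a tuple $\hat{a}$ of length at least $\ell$, let
$r_j[\hat{a}]$ be $r_j$ applied to the last $\mathrm{arity}(r_j)$ entries of
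$\hat{a}$. Present a linearly ordered structure with $n$ elements as a word of length
$n^\ell$, by listing the letters $(r_1[\hat{a}],\dots,r_m[\hat{a}])$ for
$\hat{a}\in\mathcal{D}^\ell$ in lexicographic order. The encoding of the structure can
be computed from this word in polynomial time. So some polynomial-time probabilistic
machine $M$ decides from the word whether the structure is in $\mathcal{S}$, with error
probability below $1/2$ for every order. Fix $k>\ell$ such that $M$ halts in fewer
than $N=n^k$ steps whenever $n\geq2$.

\medskip\noindent{\em The recurrence.}
A run of $M$ fills an $N\times N$ table. For $0\leq t,p<N$, entry $(t,p)$ holds the
symbol in cell $p$ after $t$ steps, together with the state if the head is there. Code
the entries by $d$ bits, where $d$ depends only on $M$, and let $0^d$ stand for a
blank cell without the head. Introduce $2k$-ary predicates $T_1,\dots,T_d$ for these
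bits, a $k$-ary predicate $c$ for the coins, and a binary predicate $\prec$.

When $\prec$ is a linear order, we identify the $k$-tuples, ordered lexicographically,
with $0,\dots,N-1$. From now on $t$ and $p$ denote $k$-tuples of variables. The
lexicographic order is first-order definable from $\prec$, and hence so is its
successor relation. Each of the following is therefore a formula:
\begin{gather}
t=0,\qquad p=0,\qquad p<n^\ell,\qquad r_j[p]\quad(1\leq j\leq m),
\label{equation:Start}\\
c(t),\qquad T_i(t-1,p+e)\quad(1\leq i\leq d,\ e\in\{-1,0,1\}).
\label{equation:Step}
\end{gather}
Here $p<n^\ell$ says that the first $k-\ell$ entries of $p$ are $\prec$-least.
The expression $T_i(t-1,p+e)$ abbreviates
$\exists t'\,\exists p'\,(t'+1=t\wedge p'=p+e\wedge T_i(t',p'))$. It is false for
positions outside the table, so these are read as blank.

Entry $(0,p)$ is determined by the truth values in (\ref{equation:Start}): it holds
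the letter $(r_1[p],\dots,r_m[p])$ if $p<n^\ell$ and a blank otherwise, with the
initial state if $p=0$. For $t>0$, the transition function determines entry $(t,p)$
from the coin of step $t$ and the three nearest entries of row $t-1$, that is, from
the truth values in (\ref{equation:Step}). So bit $i$ of entry $(t,p)$ is given by a
Boolean combination $\phi_i(t,p)$ of these finitely many formulas, the same for all
domains. Let $\rho$ be the sentence
\[
\forall t\,\forall p\ \bigwedge_{i=1}^d\bigl(T_i(t,p)\Leftrightarrow\phi_i(t,p)\bigr).
\]
The right-hand sides consult $T=(T_1,\dots,T_d)$ only in row $t-1$. By induction on
$t$, for every linear order and every interpretation of $\sigma$ and $c$, {\em exactly
one interpretation of $T$ satisfies $\rho$}. For $n\geq2$ it is the table of $M$ with
coins $c$.

\medskip\noindent{\em The specification.}
The roots are $\prec,c,T_1,\dots,T_d$, each with assessment $1/2$, and new predicates
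$u_1,\dots,u_m$, where $u_j$ has arity $\mathrm{arity}(r_j)+k$ and assessment
$1/(4m)$. The definitions are
\begin{align*}
r_j(\hat{x}) &\ \Leftrightarrow\ \forall p\ u_j(\hat{x},p),\\
B &\ \Leftrightarrow\ (\prec\mbox{ is a linear order})\wedge\rho,\\
A &\ \Leftrightarrow\ \theta\vee\bigl((\exists x\,\exists y\ x\neq y)\wedge
      \exists t\,\exists p\ \mathsf{acc}(t,p)\bigr).
\end{align*}
Here $\mathsf{acc}(t,p)$ is the Boolean combination of the $T_i(t,p)$ saying that
entry $(t,p)$ shows the accepting state. The sentence $\theta$ over $\sigma$ holds
exactly in the one-element structures of $\mathcal{S}$; it simply lists their
isomorphism types, of which there are at most $2^m$. The conditioned predicate is $A$
and the conditioning predicate is $B$, both of arity zero.

\medskip\noindent{\em The error probability.}
Fix a pair $(\mathcal{D},\mathbf{E})$, and let $\mathfrak{A}$ be the random structure
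formed by $r_1,\dots,r_m$ on $\mathcal{D}$. It has at most $mN$ groundings. They are
independent, and each is true with probability $(4m)^{-N}$. Moreover $\mathfrak{A}$,
$c$, $\prec$ and $T$ are independent.

Given $\mathfrak{A}$, $c$ and $\prec$, the event $B$ has probability $2^{-dN^2}$ if
$\prec$ is a linear order, because $\rho$ has exactly one solution, and probability
$0$ otherwise. This value depends on $\prec$ alone. Hence $\pr{B,\mathbf{E}}>0$, and
conditioning on $B$ leaves $\mathfrak{A}$, $c$ and $\prec$ independent, with the
distributions of $\mathfrak{A}$ and $c$ unchanged. Conditioning further on
$\mathbf{E}$ only fixes the assigned groundings of $\mathfrak{A}$. A union bound over
the unassigned ones gives
\begin{equation}\label{equation:Rare}
\pr{\mathfrak{A}\neq\mathbf{E}^+\mid B,\mathbf{E}}
\leq mN(4m)^{-N}\leq N4^{-N}<2^{-N}.
\end{equation}

Let $W$ be the event that $A$ gives the wrong answer to the question whether
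$\mathbf{E}^+\in\mathcal{S}$. Given $B$ and $\mathfrak{A}=\mathbf{E}^+$, the answer is
always right if $n=1$, by the choice of $\theta$. If $n\geq2$, it is the answer of $M$
on $\mathbf{E}^+$ with order $\prec$ and the $N$ fair coins $c$. For each order, its
error probability is then a multiple of $2^{-N}$ smaller than $1/2$. In both cases,
\begin{equation}\label{equation:Gap}
\pr{W\mid B,\ \mathfrak{A}=\mathbf{E}^+}\leq\tfrac12-2^{-N}.
\end{equation}
Adding (\ref{equation:Rare}) and (\ref{equation:Gap}) gives
$\pr{W\mid B,\mathbf{E}}<1/2$. So $(\mathcal{D},\mathbf{E})$ is accepted exactly when
$\mathbf{E}^+\in\mathcal{S}$, and by isomorphism-closure this means exactly when
$(\mathcal{D},\mathbf{E})\in\mathcal{S}$.
\end{proof}

The notion of isomorphism used in \cite{Cozman2016} matters here. If isomorphisms were
also required to distinguish false groundings from unassigned ones, the statement
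would be false. Indeed, both sides of (\ref{equation:Accept}) are sums over the
completions of $\mathbf{E}$, so a specification that accepts every completion of
$\mathbf{E}$ also accepts $\mathbf{E}$. The set of pairs with no unassigned grounding
is closed under the finer isomorphisms and is decidable in polynomial time, yet any
specification that accepts all of its members accepts every pair.

Finally, Theorem \ref{theorem:Capture} contains the version for complete
interpretations mentioned in \cite{Cozman2016}. If $\mathcal{K}\in\PP$ is a set of
structures closed under isomorphism of structures, apply the theorem to the pairs with
$\mathbf{E}^+\in\mathcal{K}$. This version also covers sets of pairs that are closed
only under the finer isomorphisms, provided the network is told which groundings are
unassigned. It suffices to present a pair as a structure over two copies of $\sigma$,
one recording the groundings assigned true and the other those assigned false.

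\end{document}
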